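# Positivity of the Differential Neural Tangent Kernel Uniformly in the Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Wu proved that the matrices of the Differential Neural Tangent Kernel (DNTK) are positive definite for every smooth non-polynomial activation and all nonvanishing linear differential operators at distinct points. We determine when this can be improved to a lower bound that does not depend on the operators, not even on their orders. After normalization by diagonal blocks, such a bound holds at every depth if and only if an explicit series in the Hermite tails of the activation converges. For tanh, sigmoid, softplus, SiLU and Mish the bound holds, and the best constant for $\delta$-separated points is $\exp(-\Theta(\delta^{-2}))$. For sine, erf and GELU it fails at every depth, already for two points. We also construct an activation for which it fails with one hidden layer and holds with two or more.

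## 1. Introduction

Physics-informed neural networks (PINNs) [19] solve a PDE by minimizing its residual at finitely many points. For wide networks, gradient training is governed by a Gram matrix built from the neural tangent kernel (NTK) [13]. Convergence proofs require this matrix to be positive definite, and its smallest eigenvalue gives the rate [8, 17].

Jin and Wu [14] introduced the DNTK, a single kernel on pairs of a point and a linear differential operator, which contains the Gram matrices of all linear PDEs. They proved its positivity at every depth for smooth non-polynomial activations, with no restriction on the orders of the operators. Their theorem is qualitative. Later eigenvalue bounds concern two-layer networks and either one equation [15] or one fixed finite family of constraints [17].

Since the DNTK treats all operators at once, one can ask for the strongest quantitative form of this theorem: *is there one lower bound that serves all linear differential operators?* For operators of bounded order this is a matter of compactness. Without a bound on the order, the set of operators is infinite dimensional, and the answer turns out to depend on the activation.

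In this work we give a necessary and sufficient condition (Theorem 1) and determine the size of the best constant (Theorem 2). We also give counterexamples at every depth (Theorem 3), so that the common smooth activations fall into two classes (Corollary 1). Finally, Jin and Wu suggest that depth favours positivity, although their theorem has the same conclusion at all depths. Theorem 4 shows that for uniform positivity depth can make a strict difference. The main tool is a reproducing formula in which the functional being tested serves as the analysing wavelet.

Section 2 states the results. Sections 3 and 4 treat shallow and deep networks, and the appendices contain the proofs.

## 2. Uniform positivity of the DNTK

### 2.1. Preliminary

As in [14], consider the networks
$$f^{(1)}(x)=W^{(1)}x+\gamma b^{(1)},\qquad f^{(\ell+1)}=d_\ell^{-1/2}W^{(\ell+1)}\sigma(f^{(\ell)})+\gamma b^{(\ell+1)},$$
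with $x\in\mathbb R^d$ and i.i.d. standard Gaussian parameters. We fix $\gamma>0$ and a ball $B=\{|x|\le\rho\}$. The following standing assumption is the hypothesis of [14] for operators of all orders.

**Assumption 1.** The activation $\sigma$ is smooth and not a polynomial. It and each of its derivatives grow at most polynomially.

Let $\Sigma^{(1)}(x,y)=\Theta^{(1)}(x,y)=x\cdot y+\gamma^2$, and let $f_\ell$ be a centered Gaussian process with covariance $\Sigma^{(\ell)}$. The infinite width kernels are
$$\begin{aligned}\Sigma^{(\ell+1)}(x,y)&=\mathbb E[\sigma(f_\ell(x))\sigma(f_\ell(y))]+\gamma^2,\\ \Theta^{(\ell+1)}(x,y)&=\Sigma^{(\ell+1)}(x,y)+\mathbb E[\sigma'(f_\ell(x))\sigma'(f_\ell(y))]\,\Theta^{(\ell)}(x,y).\end{aligned}\tag{1}$$
Thus $\Theta^{(\ell)}(x,y)=\langle\Phi_\ell(x),\Phi_\ell(y)\rangle$ for the Hilbert space valued maps
$$\Phi_1(x)=(x,\gamma),\qquad \Phi_{\ell+1}=\sigma(f_\ell)\oplus\gamma\oplus\big(\sigma'(f_\ell)\otimes\Phi_\ell\big).\tag{2}$$
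These kernels are smooth, by induction. Indeed, a Gaussian process with smooth covariance is a smooth map into every $L^q$, $q<\infty$, and hence so are $\sigma(f_\ell)$ and $\sigma'(f_\ell)$.

A *marked point* $x^{\mathcal A}$ is a point together with a linear differential operator. The DNTK is $\Theta^{(L)}(x^{\mathcal A},y^{\mathcal B})=\mathcal A_x\mathcal B_y\Theta^{(L)}(x,y)$. Differentiating (1) by the Faà di Bruno and Leibniz rules gives exactly the recursions in [14]; see also [7].

Write $[x^{\mathcal A}]$ for the functional $F\mapsto\mathcal AF(x)$, and $[x]$ for evaluation at $x$. Let $\mathcal E$ be the real span of all $[x^{\mathcal A}]$ with $x\in B$. For a smooth positive semidefinite kernel $\Gamma$, a set $X=\{x_i^{\mathcal A_i}\}_{i=1}^N$ and $\Lambda=\sum_iw_i[x_i^{\mathcal A_i}]$, put
$$\|\Lambda\|_\Gamma^2=(\Lambda\otimes\Lambda)\Gamma=w^\top\Gamma(X)w .$$
Derivatives are limits of difference quotients, so $\Gamma\succeq\Gamma'$ implies $\|\Lambda\|_\Gamma\ge\|\Lambda\|_{\Gamma'}$. Note that $\Theta^{(L)}\succeq\Sigma^{(L)}\succeq\gamma^2$.

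Positive constants $c,C$ may change from line to line and may depend on $\sigma,\gamma,d,\rho,L$. They never depend on the operators, the points or their separation.

### 2.2. Motivation of uniform positivity

**Definition 1.** For $0<\delta\le\rho$, let $\kappa_L(\delta)$ be the largest $\kappa\ge0$ such that
$$\Theta^{(L)}(X)\succeq\kappa\operatorname{diag}\big(\Theta^{(L)}(X_1),\dots,\Theta^{(L)}(X_n)\big)$$
for every finite set $X=X_1\sqcup\dots\sqcup X_n$ of marked points in $B$ such that points of different blocks are at distance at least $\delta$.

Equivalently, $\|\sum\Lambda_i\|^2_{\Theta^{(L)}}\ge\kappa\sum\|\Lambda_i\|^2_{\Theta^{(L)}}$ whenever the $\Lambda_i\in\mathcal E$ have $\delta$-separated supports. The orders of the operators and the sizes of the blocks are unrestricted, and no norm on operators has to be chosen.

For singleton blocks, $\kappa_L(\delta)$ is a lower bound for the spectrum of $D^{-1/2}\Theta^{(L)}(X)D^{-1/2}$, where $D$ is the diagonal of $\Theta^{(L)}(X)$. This is the Gram matrix of the PINN loss whose squared residuals are weighted by $D^{-1}$, a pointwise form of the weighting in [20]. In the infinite width gradient flow, this loss therefore decays at least like $e^{-2\kappa_L(\delta)t}$, whatever the linear PDE.

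The opposite behaviour is that the derivatives at one point determine everything.

**Definition 2.** The kernel $\Theta^{(L)}$ is *jet-determined* if $\inf_{\mathcal A}\|[x^{\mathcal A}]-[y]\|_{\Theta^{(L)}}=0$ for all $x,y\in B$.

Since $\|[y]\|_{\Theta^{(L)}}\ge\gamma$, a jet-determined kernel has $\kappa_L\equiv0$. This is witnessed by $2\times2$ matrices at any two prescribed distinct points.

### 2.3. Main results

Let $\sigma=\sum_ka_kh_k$ be the expansion in the orthonormal Hermite polynomials of $\mathcal N(0,1)$. For $K\ge1$ define
$$E_K=\Big(\sum_{k\ge K}a_k^2\Big)^{1/2},\qquad b_K=\log(e+1/E_K),\qquad S(\sigma)=\sum_{K\ge1}\frac{\sqrt{b_K}}{K^{3/2}}.$$
That $\sigma$ is not a polynomial means that every $b_K$ is finite. Uniform positivity requires a quantitative form of this.

**Theorem 1.** *The following are equivalent:*

1. *$S(\sigma)<\infty$;*
2. *$\kappa_L(\delta)>0$ for all $L\ge2$ and all $\delta\in(0,\rho]$;*
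3. *$\kappa_2(\delta)>0$ for some $\delta\in(0,\rho]$.*

*In this case, for each $L\ge2$ and $\delta\in(0,\rho]$ there is $c(\delta)>0$ such that, for all $\delta$-separated $x_i\in B$ and all operators $\mathcal A_i=\sum_\alpha c_{i\alpha}\partial^\alpha$,*
$$\lambda_{\min}(\Theta^{(L)}(X))\ge\lambda_{\min}(\Sigma^{(L)}(X))\ge c(\delta)\min_i\sum_\alpha\big(\alpha!\,c_{i\alpha}(x_i)\big)^2.\tag{3}$$

**Theorem 2.** *Suppose that $b_K\asymp K^\beta$ with $0<\beta<1$, and let $p=2\beta/(1-\beta)$. For every $L\ge2$ and all sufficiently small $\delta$,*
$$\exp(-C\delta^{-p})\le\kappa_L(\delta)\le\exp(-c\delta^{-p}).$$
*The upper bound is witnessed by two marked points, with operators of order $O(\delta^{-p})$.*

When $S(\sigma)$ diverges in a regular way, depth does not help.

**Theorem 3.** *Suppose that $b_K\ge cK/\mu_K^2$, where $\mu_K$ is nondecreasing, $1\le\mu_K\le CK^a$ for some $a<1/2$, and $\sum_K1/(K\mu_K)=\infty$. Then $\Theta^{(L)}$ is jet-determined for every $L\ge2$.*

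For instance, if $b_K\asymp K/\log^q(K+1)$ with $q\ge0$, then at each depth uniform positivity holds exactly when $q>2$.

**Corollary 1.** *Let $L\ge2$. For tanh, sigmoid, softplus, arctan, SiLU and Mish, $\log(1/\kappa_L(\delta))\asymp\delta^{-2}$ as $\delta\to0$. For sine, erf, GELU and $e^{-t^2}$, the kernel $\Theta^{(L)}$ is jet-determined.*

The hypothesis of Theorem 3 cannot be weakened to $S(\sigma)=\infty$.

**Theorem 4.** *Let $\sigma(t)=\sum_{j\ge0}e^{-\sqrt{\lambda_j}}\cos(\lambda_jt)$ with $\lambda_j=2^{8^j}$. Then $\Theta^{(2)}$ is jet-determined, whereas $\kappa_L(\delta)>0$ for all $L\ge3$ and $\delta\in(0,\rho]$.*

### 2.4. Comparison with earlier results

Carvalho et al. [5] proved positivity of the NTK for non-polynomial activations, and Karhadkar et al. [16] bounded its smallest eigenvalue for ReLU networks and separated data. For the DNTK, the closest works after [14] are [15] and [17]. The first bounds the extreme eigenvalues for the Poisson equation and two-layer RePU networks without bias. The second identifies the null space for two-layer networks with analytic activation and constraints of any fixed order, and gives a lower bound that depends on the design. We know of no earlier bound that is uniform in the order. The positivity theorems of [5, 14] and the classification of reproducing kernel Hilbert spaces in [11] place tanh and GELU in the same class when biases are present, while Corollary 1 separates them.

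Our criterion is modelled on classical quasi-analyticity. For a stationary kernel on the line, the Gram matrix of the derivatives at one point is essentially a Hankel matrix. Berg, Chen and Ismail [1] showed that its smallest eigenvalue stays away from zero exactly when the moment problem is indeterminate. Definition 1 also recalls the angle between past and future studied by Helson and Szegő [9]. These results do not apply here, since the kernels (1) are not stationary.

We borrow Calderón's reproducing formula [3], whose ridge function form is familiar from [4], the cutoff functions of [12, §1.3], and the Hermite expansion of the layer recursion [6]. The relation between analyticity and Hermite decay goes back to Hille [10] and was applied to NTK eigenvalues in [18].

## 3. Uniform positivity for shallow NNs

We write $\widehat\Lambda(\xi)=\Lambda(e^{-i\xi\cdot x})$, with the same convention for functions and measures.

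A *weight* is a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$ such that
$$\omega(2r)\le4\omega(r),\qquad\omega(r)\ge\log(2+r),\qquad\int_1^\infty\omega(r)r^{-2}\,dr<\infty .$$
Constants may also depend on the weight in use. Let $R(\varepsilon)$ be the least $R\ge1$ with $\int_R^\infty\omega r^{-2}dr\le\varepsilon$, and put $\Psi(\varepsilon)=\omega(R(\varepsilon))$. Then
$$\omega(r+r')\le4\omega(r)+4\omega(r'),\qquad\omega(r)\le\Psi(\varepsilon)+\varepsilon r.\tag{4}$$
The second inequality follows from $\omega(r)/r\le\int_r^\infty\omega(t)t^{-2}dt$. For $0<\theta<1$,
$$\omega(r)\le C(1+r)^\theta\quad\Longrightarrow\quad\Psi(\varepsilon)\le C\varepsilon^{-\theta/(1-\theta)}\quad(\varepsilon\le1).\tag{5}$$

To the activation we attach the functions
$$\omega_0(r)=\min_{K\ge1}\big(b_K+r^2/K\big),\qquad\omega_\sigma(r)=\omega_0(r)+\log(2+r).$$

**Lemma 1.** *We have $\omega_0(r)/\log r\to\infty$. The function $\omega_\sigma$ is a weight if and only if $S(\sigma)<\infty$, and in that case $b_K=o(K)$.*

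The following estimate is the core of the paper.

**Proposition 1.** *If $S(\sigma)<\infty$, there are $A,C$ such that*
$$|\widehat\Lambda(\xi)|\le Ce^{A\omega_\sigma(|\xi|)}\|\Lambda\|_{\Sigma^{(2)}}\qquad\text{for all }\Lambda\in\mathcal E,\ \xi\in\mathbb R^d.$$

Qualitative positivity proofs show that $\sigma$ is a polynomial if some $\Lambda\ne0$ annihilates every neuron $\sigma(t+u\cdot x)$. We instead view the values of $\Lambda$ on neurons as a wavelet transform of $\sigma$, and invert it. If $\|\Lambda\|_{\Sigma^{(2)}}$ were too small, the Hermite tail of $\sigma$ would come out smaller than $E_K$. The order of $\Lambda$ plays no role in this argument.

Next we pass to a local property that survives added layers. Let $D(y,\varepsilon)\subset\mathbb C^d$ be the open polydisc with centre $y$ and radius $\varepsilon$.

**Definition 3.** A kernel $\Gamma$ has **Property (UL)** (uniform localization) with weight $\omega$ if there are $c,C$ such that the following holds for every $\varepsilon\in(0,c]$. There is a smooth locally finite partition of unity $\{\varphi_j\}$ whose supports have diameter at most $\varepsilon/2$, at most $C\varepsilon^{-d}$ of them meeting $B$, and
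$$|\Lambda(\varphi_jF)|\le e^{C\Psi(c\varepsilon)}\|\Lambda\|_\Gamma\sup_{D(y,\varepsilon)}|F|\tag{6}$$
for all $j$, all $\Lambda\in\mathcal E$, all $y\in B\cap\operatorname{supp}\varphi_j$ and all $F$ holomorphic on $D(y,\varepsilon)$.

**Proposition 2.** *Let $\omega$ be a weight. If $\int|\widehat\Lambda(\xi)|^2e^{-2\omega(|\xi|)}d\xi\le C\|\Lambda\|_\Gamma^2$ for all $\Lambda\in\mathcal E$, then $\Gamma$ has Property (UL) with weight $\omega$.*

The converse direction of Theorem 1 is the following.

**Proposition 3.** *If $S(\sigma)=\infty$, then $\kappa_2(\delta)=0$ for all $\delta\in(0,\rho]$.*

## 4. Uniform positivity for DNNs

Property (UL) passes from each layer to the next, as does Property (LI) in [14].

**Proposition 4.** *If $\Sigma^{(\ell)}$ has Property (UL), then so does $\Sigma^{(\ell+1)}$, with the same weight.*

Inequality (6) only controls the action of $\Lambda$ on analytic functions. This suffices, because the interaction between different blocks is always analytic.

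**Lemma 2.** *For distinct $x,y\in B$ and $r=|x-y|$, the kernel $\Theta^{(L)}$ extends holomorphically to $D(x,cr)\times D(y,cr)$ and is bounded there by $C$.*

**Proposition 5.** *If $\Sigma^{(L)}$ has Property (UL), then $\kappa_L(\delta)\ge c\,\delta^{2d}e^{-C\Psi(c\delta)}$, and (3) holds.*

The upper bounds rest on estimates for the derivatives of the feature map. Let $D_n=\|\sigma^{(n)}(Z)\|_{L^2}$, where $Z\sim\mathcal N(0,1)$.

**Proposition 6.** *Suppose that $D_n\le(C\sqrt n\,\nu_n)^n$ for $n\ge1$, where $\nu_n\ge1$ is nondecreasing and grows at most polynomially. Then there is an integer $J$ such that*
$$\|\partial_{\mathbf e}^n\Phi_L(x)\|\le C^nn!\,\nu_{Jn}^n\qquad(x\in B,\ |\mathbf e|=1,\ n\ge1).$$

## 5. Discussions

The positivity theorem of [14] has an operator-independent form at all depths exactly when $S(\sigma)<\infty$. This is a property of the infinite width limit. At finite width, (3) fails as soon as the available partial derivatives outnumber the parameters.

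Two questions remain open. We have not tracked the dependence of the constants on $L$ and $d$. Also, for a fixed $L\ge3$ we do not classify the irregular activations that have $S(\sigma)=\infty$ and fall outside Theorem 3. By Theorem 4, such a classification must differ from the shallow one.

## Appendix A. Proofs for Section 3

Fix an integer $s$ with $|\sigma(t)|\le C(1+|t|)^s$. Gaussian integration by parts gives
$$D_n^2=\sum_{k\ge n}\frac{k!}{(k-n)!}\,a_k^2<\infty.\tag{7}$$
Hence $a_k$ decays faster than any power of $k$, and $b_K/\log K\to\infty$. The sequence $b_K\ge1$ is nondecreasing, and $e^{-b_K}\le E_K\le Ce^{-b_K}$.

Let $P_K=\sum_{k<K}a_kh_k$. For $i\in\{0,1\}$, $U\ge0$ and $j\ge0$,
$$\sup_{|t|\le U}|\sigma^{(i)}-P_K^{(i)}|\le Ce^{(U^2-b_K)/2},\qquad|P_K^{(i+j)}(0)|\le CK^{j/2}.\tag{8}$$
For the first bound, the Sobolev inequality on unit intervals bounds the left side by $Ce^{(U+1)^2/4}(\sum_{k\ge K}k^2a_k^2)^{1/2}$. The sum is at most $CE_K$ by Cauchy–Schwarz. The second bound follows from $h_k'=\sqrt k\,h_{k-1}$ and $|h_k(0)|\le1$.

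We also need a classical construction of cutoff functions, with its constants.

**Lemma 3.** *Let $\omega$ be a weight and $A\ge1$. There are $c,C$, depending only on $A$ and $d$, such that for each $\eta\in(0,1]$ some smooth probability density $\chi$ supported in $\{|x|\le\eta\}$ satisfies*
$$|\widehat\chi(\zeta)|\le\exp\big(\eta|\operatorname{Im}\zeta|+C\Psi(c\eta)-A\omega(|\operatorname{Re}\zeta|)\big),\qquad\zeta\in\mathbb C^d.$$

*Proof.* Put $A'=4dA$, so that $A\omega(|\xi|)\le A'\omega(|\xi|_\infty)$. Let $c=(8eA'\sqrt d)^{-1}$ and $R=R(c\eta)$. For each $j\ge0$ take $n_j=\lceil A'\omega(2^{j+1}R)\rceil$ copies of the uniform law on $[-l_j,l_j]$, where $l_j=e/(2^jR)$. We have
$$\sum_jn_jl_j\le8eA'\int_R^\infty\omega r^{-2}dr\le\eta/\sqrt d .$$
So the convolution of all these laws is a smooth density supported in $[-\eta/\sqrt d,\eta/\sqrt d]$. Let $\chi$ be its $d$-fold tensor power.

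Each factor of $\widehat\chi$ obeys $|\sin(lz)/(lz)|\le e^{l|\operatorname{Im}z|}\min(1,1/(l|\operatorname{Re}z|))$. The exponentials multiply to at most $e^{\eta|\operatorname{Im}\zeta|}$. If $2^jR\le|\operatorname{Re}\zeta|_\infty<2^{j+1}R$, then $n_j$ of the minima are at most $1/e$, which gives the claim. If $|\operatorname{Re}\zeta|_\infty<R$, then $A\omega(|\operatorname{Re}\zeta|)\le A'\Psi(c\eta)$ and the claim holds with $C=A'$. ∎

### A.1. Proof of Lemma 1

Treating $K\le r$ and $K\ge r$ separately gives $\omega_0(r)\ge\min(r,b_{\lceil r\rceil})$, which proves the first claim. All the properties of a weight except integrability are clear.

By monotonicity, $S(\sigma)<\infty$ is equivalent to $S':=\sum_j2^{-j}\sqrt{b_{4^j}}<\infty$, and this implies $b_K=o(K)$. Let $R_j=2^j\sqrt{b_{4^{j+1}}}$. Taking $K=4^j$ gives
$$\int_{R_{j-1}}^{R_j}\frac{\omega_0(r)}{r^2}\,dr\le\frac{b_{4^j}}{R_{j-1}}+\frac{R_j}{4^j}=2^{1-j}\sqrt{b_{4^j}}+2^{-j}\sqrt{b_{4^{j+1}}},$$
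which is summable if $S'<\infty$.

Conversely, $\omega_0(r)\ge r^2/K$ whenever $r^2\le Kb_K$. Hence
$$\omega_0(r)r^{-2}\ge\tfrac34\sum_j4^{-j}\mathbf 1\{r\le2^j\sqrt{b_{4^j}}\}.$$
The integral of the right side over $[1,\infty)$ diverges if $S'=\infty$. ∎

### A.2. Proof of Proposition 1

Write $\omega=\omega_\sigma$ and $\|\Lambda\|=\|\Lambda\|_{\Sigma^{(2)}}$, and set
$$C_1=\tfrac14\big(1+(\rho+3)^2/\gamma^2\big),\qquad A=64C_1+3 .$$
Let $\Lambda\ne0$ and $G(u,t)=\Lambda_x\sigma(t+u\cdot x)$. By (1), $\mathbb E\,G(u,\gamma v)^2\le\|\Lambda\|^2$ for standard Gaussian $(u,v)$. Therefore
$$\|G\|_{L^2(|u|\le U,\ |t|\le(\rho+3)U)}\le Ce^{C_1U^2}\|\Lambda\|\qquad(U>0).\tag{9}$$

*Step 1: the wavelet.* Since $\widehat\Lambda$ grows polynomially, $M=\max_\xi|\widehat\Lambda(\xi)|e^{-A\omega(|\xi|)}$ is attained at some $\xi_0$. We must show $M\le C\|\Lambda\|$. Let $r=\max(|\xi_0|,r_0)$, where $r_0$ is chosen in Step 5. Until then, no constant depends on $r_0$.

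By Lemma 3, choose $\chi$ supported in the unit ball with $|\widehat\chi(\xi)|\le Ce^{-4(2A+d+1)\omega(|\xi|)}$ for real $\xi$. Put $\psi=\Lambda*(\chi e^{i\xi_0\cdot x})$. This function is smooth and supported in $\{|x|\le\rho+1\}$, and $\widehat\psi(\xi)=\widehat\Lambda(\xi)\widehat\chi(\xi-\xi_0)$.

Since $|\widehat\psi|\le\|\psi\|_1\le C\|\psi\|_2$, a small fixed ball about the origin carries at most half of $\int|\widehat\psi|^2$. Thus
$$I:=\int|\xi|^d|\widehat\psi|^2d\xi\ge c\|\psi\|_1^2,\qquad\|\psi\|_1\ge|\widehat\psi(\xi_0)|=|\widehat\Lambda(\xi_0)|\ge M.\tag{10}$$
For $|\xi|\ge2r$ we have $\omega(|\xi-\xi_0|)\ge\omega(|\xi|)/4$, so $|\widehat\psi(\xi)|\le CMe^{-(A+d+1)\omega(|\xi|)}$. Consequently
$$\int_{|\xi|\ge2r}|\xi|^d|\widehat\psi|^2d\xi\le CIe^{-2A\omega(r)}.\tag{11}$$

*Step 2: the reproducing formula.* Let $K$ attain the minimum in $\omega_0(r)$, and let $U=8\sqrt{\omega(r)}$. Then $U\sqrt K\ge8r$. Define the low-pass filter
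$$q(\tau)=I^{-1}\int_{|\xi|>U|\tau|}|\xi|^d|\widehat\psi|^2d\xi\in[0,1].$$
The substitution $\xi=\tau u$ gives
$$1-q(\tau)=I^{-1}\tau^{2d}\int_{|u|\le U}|u|^d|\widehat\psi(\tau u)|^2du.\tag{12}$$
So $q$ extends to an entire function of exponential type at most $2(\rho+1)U$. Bernstein's inequality yields $|q^{(j)}|\le(2(\rho+1)U)^j$ on $\mathbb R$.

Let $g$ be the standard Gaussian density and $g_k=h_kg$. Then
$$a_k=\int\sigma g_k,\qquad g_k'=-\sqrt{k+1}\,g_{k+1},\qquad|\widehat g_k(\tau)|=|\tau|^ke^{-\tau^2/2}/\sqrt{k!}.$$
Since $\int h_k^2g=1$, the norm $\|(1+|t|)^jg_k\|_2$ is bounded in $k$ for each fixed $j$. For $k\ge K$, split $g_k=g^{\rm hi}+g^{\rm lo}$ with $\widehat{g^{\rm lo}}=q\,\widehat g_k$.

*Step 3: high frequencies.* Put
$$W(u,t)=\int\psi(x)\sigma(t+u\cdot x)\,dx=\int\chi(z)e^{i\xi_0\cdot z}G(u,t+u\cdot z)\,dz.$$
By (12),
$$g^{\rm hi}(t)=\frac{(-1)^d}{I}\int_{|u|\le U}|u|^d\iint\psi(x)\overline{\psi(y)}\,g_k^{(2d)}(t-u\cdot x+u\cdot y)\,dx\,dy\,du,$$
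and hence
$$\int\sigma g^{\rm hi}=\frac{(-1)^d}{I}\int\overline{\psi(y)}\int_{|u|\le U}\int_{\mathbb R}|u|^d\,g_k^{(2d)}(t)\,W(u,t-u\cdot y)\,dt\,du\,dy .$$
Here $|g_k^{(2d)}|\le Ck^d|g_{k+2d}|$ and $|y|\le\rho+1$. We split the integral at $|t|=U$.

On $\{|u|\le U,\ |t|\le U\}$, the second formula for $W$, Minkowski's inequality and (9) bound the $L^2$ norm of $W(u,t-u\cdot y)$ by $Ce^{C_1U^2}\|\Lambda\|$. There we apply Cauchy–Schwarz.

For $|t|>U$, the first formula gives $|W(u,t-u\cdot y)|\le C\|\psi\|_1(1+|t|)^s$, and
$$\int_{|t|>U}|g_{k+2d}|(1+|t|)^s\,dt\le\Big(\int_{|t|>U}g\,(1+|t|)^{2s}\,dt\Big)^{1/2}\le Ce^{-U^2/8}.$$
Together with (10), these bounds give
$$\Big|\int\sigma g^{\rm hi}\Big|\le Ck^dU^{2d}\Big(\frac{e^{C_1U^2}\|\Lambda\|}{|\widehat\Lambda(\xi_0)|}+e^{-U^2/8}\Big).$$

*Step 4: low frequencies.* We have $\int_{|\tau|\le\sqrt k/4}|\widehat g_k|^2\le\sqrt\pi(e/16)^k\le Ce^{-K}$. For $|\tau|\ge\sqrt k/4$ we have $U|\tau|\ge2r$, so $q(\tau)\le Ce^{-2A\omega(r)}$ by (11). Hence
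$$\|g^{\rm lo}\|_2\le C(e^{-K/2}+e^{-2A\omega(r)}).$$
The bounds on $q^{(j)}$ and Plancherel's theorem give $\|(1+|t|)^{2s+2}g^{\rm lo}\|_2\le CU^{2s+2}$. Applying Cauchy–Schwarz twice,
$$\Big|\int\sigma g^{\rm lo}\Big|\le C\|(1+|t|)^{s+1}g^{\rm lo}\|_2\le CU^{s+1}\big(e^{-K/4}+e^{-A\omega(r)}\big).$$

*Step 5: conclusion.* Steps 3 and 4 bound $|a_k|$ for every $k\ge K$. Multiply this bound by $|a_k|$ and sum over $k\ge K$. Since $\sum k^d|a_k|<\infty$,
$$e^{-2b_K}\le E_K^2\le CU^{2d+s+1}\Big(\frac{e^{64C_1\omega(r)}\|\Lambda\|}{|\widehat\Lambda(\xi_0)|}+e^{-8\omega(r)}+e^{-A\omega(r)}+e^{-K/4}\Big).\tag{13}$$
Comparing $K$ with $2K$ in the definition of $\omega_0$ gives $r^2\le2Kb_{2K}\le CK^2$. Thus $K\to\infty$ as $r\to\infty$, and $\omega(r)\le CK$. Recall also that $b_K\le\omega(r)$, $b_K=o(K)$ and $A\ge3$.

We may therefore fix $r_0$, independently of $\Lambda$, so large that the last three terms contribute at most $\frac12e^{-2b_K}$ to (13). Then
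$$|\widehat\Lambda(\xi_0)|\le CU^{2d+s+1}e^{(64C_1+2)\omega(r)}\|\Lambda\|\le Ce^{A\omega(r)}\|\Lambda\|.$$
Since $\omega(r)\le\omega(|\xi_0|)+\omega(r_0)$, we obtain $M\le C\|\Lambda\|$. ∎

### A.3. Proof of Proposition 2

Let $\varepsilon\le1$ and $\eta=\varepsilon/40$, and take $\chi$ from Lemma 3 with $A=d+5$. Tile $\mathbb R^d$ by cubes $Q_j$ of diameter $\eta$, and set $\varphi_j=\mathbf 1_{Q_j}*\chi$. These functions form a partition of unity with the required supports.

Fix $y\in B\cap\operatorname{supp}\varphi_j$ and move the origin to $y$, which leaves $|\widehat\Lambda|$ unchanged. Then $Q_j\subset\{|x|\le2\eta\}$, so
$$|\widehat\varphi_j(\zeta)|\le\exp\big(3\eta|\operatorname{Im}\zeta|+C\Psi(c\varepsilon)-(d+5)\omega(|\operatorname{Re}\zeta|)\big).$$
Consider the entire function
$$P(z)=\Lambda(\varphi_je^{iz\cdot x})=(2\pi)^{-d}\int\widehat\Lambda(-\xi)\,\widehat\varphi_j(\xi-z)\,d\xi .$$
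By (4), $\omega(|\xi|)\le4\omega(|\xi-\operatorname{Re}z|)+4\Psi(\eta/4)+\eta|z|$. The hypothesis and Cauchy–Schwarz now give
$$|P(z)|\le e^{C\Psi(c\varepsilon)}\|\Lambda\|_\Gamma\,e^{4\eta|z|}.$$
Cauchy's estimate with radii $\alpha_l/(4\eta)$ yields
$$|\Lambda(\varphi_jx^\alpha)|=|\partial^\alpha P(0)|\le e^{C\Psi(c\varepsilon)}\|\Lambda\|_\Gamma\,(4e\eta)^{|\alpha|}.$$
The Taylor coefficients of $F$ are at most $\varepsilon^{-|\alpha|}\sup|F|$, and $4e\eta\le\varepsilon/2$. Summing over $\alpha$ proves (6). ∎

### A.4. Proof of Proposition 3

We use Beurling's theorem, in the form given in [2, §6.1]:

> Let $1\ge\epsilon_n\downarrow0$ with $\sum n^{-2}\log(1/\epsilon_n)=\infty$. Suppose that, for each $n$, the function $H\in C[-1,1]$ is within $\epsilon_n$ of a polynomial of degree at most $n$. If $H$ vanishes on a set of positive measure, then $H\equiv0$.

Fix a unit vector $\mathbf e$. Let $V$ be orthogonal to $\Phi_2(t\rho\mathbf e)$ for all $t\in[-1,0]$, and let $H(t)=\langle V,\Phi_2(t\rho\mathbf e)\rangle$. By (2),
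$$H(t)=\text{const}+\mathbb E\big[V_0\,\sigma(\gamma Z+t\rho Z')+(V_1+tV_2)\,\sigma'(\gamma Z+t\rho Z')\big],$$
where $V_0,V_1,V_2\in L^2$ and $Z,Z'$ are independent standard Gaussians.

For a small constant $c_1$, put
$$m_n=\min(\omega_0(n),n),\qquad U^2=c_1m_n,\qquad K=\lceil2n^2/\omega_0(n)\rceil .$$
Then $b_K\ge\omega_0(n)-n^2/K\ge\omega_0(n)/2$ and $U^2K\le3c_1n^2$. Let $i\in\{0,1\}$. By (8), on $[-U,U]$ the function $\sigma^{(i)}$ differs from the degree $n$ Taylor polynomial of $P_K^{(i)}$ at $0$ by at most
$$Ce^{(U^2-b_K)/2}+C\sum_{j>n}(eU\sqrt K/j)^j\le Ce^{-cm_n}.$$
Substitute these polynomials into $H$ on the event $\{\gamma|Z|+\rho|Z'|\le U\}$. By Hölder's inequality, the complementary event contributes at most $Ce^{-cU^2}$ to $H$, and we discard it. Thus $H$ is within $Ce^{-cm_n}$ of a polynomial of degree at most $n+1$ on $[-1,1]$.

Finally, $\sum m_n/n^2=\infty$. Otherwise monotonicity would give $m_n=o(n)$, hence $m_n=\omega_0(n)$ for large $n$, and $\omega_\sigma$ would be a weight, contrary to Lemma 1.

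Beurling's theorem gives $H(1)=0$. Therefore $\Phi_2(\rho\mathbf e)$ lies in the closed span of $\{\Phi_2(t\rho\mathbf e):-1\le t\le0\}$. These points are at distance at least $\rho\ge\delta$ from $\rho\mathbf e$, and $\|\Phi_2(\rho\mathbf e)\|\ge\gamma$. Hence $\kappa_2(\delta)=0$. ∎

## Appendix B. Proofs for Section 4

**Lemma 4.** *Let $\Gamma$ have Property (UL). Let $\beta_1,\dots,\beta_n$ be real analytic functions on $\mathbb R^d$ with no common zero in $B$. If $\Gamma'\succeq c\,\beta_k(x)\beta_k(y)\Gamma(x,y)$ for each $k$, then $\Gamma'$ has Property (UL) with the same weight.*

*Proof.* By compactness, there is $c>0$ such that for each $y\in B$ some $\beta_k$ is holomorphic on $D(y,c)$ with $|\beta_k|\ge c$. Apply (6) to $\Lambda(\varphi_jF)=(\beta_k\Lambda)(\varphi_jF/\beta_k)$, and use $\|\beta_k\Lambda\|_\Gamma\le C\|\Lambda\|_{\Gamma'}$. ∎

### B.1. Proof of Proposition 4

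The centered Gaussian expectation of a polynomially bounded function is real analytic in the variance on $(0,\infty)$. By induction, $\Sigma^{(\ell)}(x,x)\ge\gamma^2$ is real analytic in $x$. Hence so are the functions $\beta_k(x)=\mathbb E\,\sigma^{(k)}(f_\ell(x))$. Mehler's formula gives
$$\Sigma^{(\ell+1)}(x,y)=\gamma^2+\sum_{k\ge0}\frac{\beta_k(x)\beta_k(y)}{k!}\,\Sigma^{(\ell)}(x,y)^k .$$
Since $\Sigma^{(\ell)}\succeq\gamma^2$, the Schur product theorem gives $(\Sigma^{(\ell)})^k\succeq\gamma^{2k-2}\Sigma^{(\ell)}$ for $k\ge1$.

Up to nonzero factors, the $\beta_k(x)$ are the Hermite coefficients of a dilate of $\sigma$. So at each $x$, some $\beta_k(x)$ with $k\ge1$ is nonzero. By compactness, finitely many of these functions have no common zero in $B$, and Lemma 4 applies. ∎

### B.2. Proof of Lemma 2

Let $\mathcal P$ be the convex set of complex symmetric $2\times2$ matrices with positive definite real part. It is closed under inversion. Hence the density formula extends the $\mathcal N(0,Q)$-expectation of any polynomially bounded function holomorphically to $Q\in\mathcal P$. For $r\in[0,2\rho]$ define
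$$F_r(t_1,t_2)=\Big(\sigma(t_1),\ t_2\int_0^1\sigma'(t_1+\tau rt_2)\,d\tau\Big)^{\!\top},\qquad T_r(Q)=\mathbb E_{\mathcal N(0,Q)}[F_rF_r^\top]+\operatorname{diag}(\gamma^2,0).$$
The map $T_r(Q)$ is jointly continuous, and holomorphic in $Q$. The two components of $F_r$ are linearly independent, as their values and $t_2$-derivatives at $t_2=0$ show. So $T_r$ maps real positive definite matrices to real positive definite matrices.

For $z,v\in\mathbb C^d$ put
$$Q_1=\begin{pmatrix}z\cdot z+\gamma^2&z\cdot v\\ z\cdot v&v\cdot v\end{pmatrix},\qquad Q_{\ell+1}=T_r(Q_\ell).$$
On the compact set $(r,z,v)\in[0,2\rho]\times B\times\mathbb S^{d-1}$, all these matrices are real positive definite. Hence, for $(z,v)$ in a fixed complex neighbourhood of $B\times\mathbb S^{d-1}$ and all $r\in[0,2\rho]$, the matrices $Q_1,\dots,Q_L$ are holomorphic in $(z,v)$ and stay in a compact subset of $\mathcal P$.

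Now take $r=|x-y|$ and $v=(z'-z)/r$. For small $c$, the pair $(z,v)$ lies in that neighbourhood whenever $(z,z')\in D(x,cr)\times D(y,cr)$. For real $z,z'$, induction using (1) shows that $Q_\ell$ is the covariance matrix of $\big(f_\ell(z),(f_\ell(z')-f_\ell(z))/r\big)$. Therefore
$$\Sigma^{(\ell)}(z,z')=(Q_\ell)_{11}+r(Q_\ell)_{12},\qquad\mathbb E[\sigma'(f_\ell(z))\sigma'(f_\ell(z'))]=\mathbb E_{\mathcal N(0,Q_\ell)}[\sigma'(t_1)\sigma'(t_1+rt_2)].$$
The right sides are holomorphic and uniformly bounded, and (1) completes the proof. ∎

### B.3. Proof of Proposition 5

Take $\varepsilon=c_0\delta$, with $c_0$ so small that $\varepsilon\le\min(\delta,1/2)$ and both Property (UL) and Lemma 2 apply with radius $\varepsilon$. Let $\Lambda=\sum\Lambda_i$, where the supports are $\delta$-separated.

Each $\operatorname{supp}\varphi_j$ meets at most one $\operatorname{supp}\Lambda_i$. If it meets one, assign $j$ to the block $i$ and choose $y_j$ in the intersection. Then $\Lambda_i$ is the sum of $\varphi_j\Lambda$ over its block, and
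$$\sum_i\|\Lambda_i\|^2_{\Theta^{(L)}}=\|\Lambda\|^2_{\Theta^{(L)}}-\sum_{j,j'\text{ in different blocks}}(\varphi_j\Lambda\otimes\varphi_{j'}\Lambda)\,\Theta^{(L)}.$$
The last sum has at most $C\varepsilon^{-2d}$ terms, and $|y_j-y_{j'}|\ge\delta$ in each. By Lemma 2 and (6), applied in each variable, every term is at most $Ce^{2C\Psi(c\varepsilon)}\|\Lambda\|_{\Sigma^{(L)}}^2$ in absolute value. Since $\Sigma^{(L)}\preceq\Theta^{(L)}$, the bound on $\kappa_L(\delta)$ follows.

For (3), let $\Lambda=\sum_iw_i[x_i^{\mathcal A_i}]$. Apply (6) with $y=x_i$ and $F=(x-x_i)^\alpha$, and sum over those $j$ with $x_i\in\operatorname{supp}\varphi_j$. This gives
$$|w_i\,\alpha!\,c_{i\alpha}(x_i)|\le C\varepsilon^{-d}e^{C\Psi(c\varepsilon)}\,2^{-|\alpha|}\,\|\Lambda\|_{\Sigma^{(L)}}.$$
Square this and sum over $\alpha$ and over $i\le N$. Since $N\le(1+2\rho/\delta)^d$, we obtain (3). ∎

### B.4. Proof of Proposition 6

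*Step 1: a pointwise bound.* We show, by an interpolation argument of Cartan–Gorny type, that for each integer $J_1\ge2$,
$$|\sigma^{(n)}(t)|\le(C\sqrt n\,\nu_{J_1n})^n(1+|t|)^se^{t^2/J_1}\qquad(n\ge1),\tag{14}$$
with $C$ depending on $J_1$. Let $m=J_1n$ and $h=\sqrt m\,e^{-t^2/m}/\nu_m\le\sqrt m$. Let $P$ be the Taylor polynomial of $\sigma$ at $t$ of degree $m-1$. On $[t-h,t+h]$,
$$|\sigma-P|\le\frac{h^{m-1}}{(m-1)!}\int_{t-h}^{t+h}|\sigma^{(m)}|\le\frac{Ch^{m-1/2}e^{(t^2+m)/2}D_m}{(m-1)!}\le C^m .$$
So $|P|\le C^m(1+|t|)^s$ on this interval. By Bernstein's bound for polynomials on ellipses, $|P|$ is larger by a factor of at most $3^m$ on the complex disc of radius $h$ about $t$. Cauchy's estimate gives
$$|\sigma^{(n)}(t)|=|P^{(n)}(t)|\le n!\,h^{-n}C^m(1+|t|)^s,$$
which implies (14).

*Step 2: composition.* Choose $J_1\ge16\max\{\Sigma^{(\ell)}(x,x):\ell\le L,\ x\in B\}$. Put $J=2J_1$, $\tau_n=\nu_{Jn}$ and $\tau_0=1$. Note that $\tau_n\le C^n$. By (14), for $\varsigma\in\{\sigma,\sigma'\}$,
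$$\|\varsigma^{(k)}(f_\ell(x))\|_{L^4}\le(C\sqrt k\,\tau_k)^k\qquad(k\ge1).$$

Call a Hilbert space valued map *admissible* if its $n$-th directional derivatives on $B$ are bounded by $C^{n+1}n!\,\tau_n^n$. Direct sums of admissible maps are admissible, and so are tensor products, by the Leibniz rule. The affine maps $f_1$ and $\Phi_1$ are admissible.

Suppose that $f_\ell$ is admissible. Faà di Bruno's formula reads
$$\frac{\partial_{\mathbf e}^n\varsigma(f_\ell)}{n!}=\sum_{k=1}^n\ \sum_{\substack{n_1+\dots+n_k=n\\ n_j\ge1}}\frac{\varsigma^{(k)}(f_\ell)}{k!}\prod_{j=1}^k\frac{\partial_{\mathbf e}^{n_j}f_\ell}{n_j!},$$
and has $2^{n-1}$ terms. A centered Gaussian variable $Y$ satisfies $\|Y\|_{L^{4k}}\le\sqrt{4k}\,\|Y\|_{L^2}$. By Hölder's inequality, each term has $L^2$ norm at most
$$\frac{(C\sqrt k\,\tau_k)^k(4k)^{k/2}}{k!}\,C^n\prod_j\tau_{n_j}^{n_j}\le C^n\tau_n^k\prod_j\tau_n^{n_j-1}=C^n\tau_n^n .$$
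Hence $\sigma(f_\ell)$ and $\sigma'(f_\ell)$ are admissible. So is $\Phi_{\ell+1}$ when $\Phi_\ell$ is, by (2). So is $f_{\ell+1}$, since it has the same Gram kernel as $\sigma(f_\ell)\oplus\gamma$. Induction on $\ell$ finishes the proof. ∎

## Appendix C. Proofs of the main results

### C.1. Proof of Theorem 1

Suppose that $S(\sigma)<\infty$. By Lemma 1 and Propositions 1 and 2, $\Sigma^{(2)}$ has Property (UL) with weight $(A+d)\omega_\sigma$. Propositions 4 and 5 then give statement 2 and (3). Statement 2 trivially implies statement 3, and statement 3 implies statement 1 by Proposition 3. ∎

### C.2. Proof of Theorem 2

Taking $K\asymp(1+r)^{2/(1+\beta)}$ gives $\omega_\sigma(r)\le C(1+r)^\theta$ with $\theta=2\beta/(1+\beta)$. Since $\theta/(1-\theta)=p$, the lower bound follows from the preceding proof, Proposition 5 and (5).

For the upper bound, (7) and $\sum e^{-b_k}<\infty$ give
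$$D_n^2\le C\sup_{k\ge1}k^ne^{-b_k}\qquad(n\ge1).\tag{15}$$
The right side is at most $(Cn)^{n/\beta}$, so Proposition 6 applies with $\nu_n=n^{1/p}$. Take $x=0$, $y=\delta\mathbf e$ and $\mathcal A=\sum_{n<m}\delta^n\partial_{\mathbf e}^n/n!$. By Taylor's theorem for $\Phi_L$,
$$\|[x^{\mathcal A}]-[y]\|_{\Theta^{(L)}}\le(C_2\,\delta\,m^{1/p})^m$$
for some constant $C_2$. For $m=\lfloor(eC_2\delta)^{-p}\rfloor$ this is at most $e^{-m}$. Therefore $\kappa_L(\delta)\le\gamma^{-2}e^{-2m}$. ∎

### C.3. Proof of Theorem 3

Let $a'=1-2a>0$, so that $b_k\ge ck^{a'}$. Put $J_0=\lceil2/a'\rceil$ and $\nu_n=\mu_{n^{J_0}}$.

- If $k\ge n^{J_0}$, then $k^{a'}\ge nk^{a'/2}$, so $k^ne^{-b_k}\le C^n$.
- If $k\le n^{J_0}$, then $k^ne^{-b_k}\le k^ne^{-ck/\nu_n^2}\le(Cn\nu_n^2)^n$.

By (15), Proposition 6 applies. Cauchy condensation gives $\sum_j1/\mu_{2^j}=\infty$. By monotonicity, this series also diverges along every arithmetic progression of $j$. Condensing again, we get $\sum_n1/(n\nu_{Jn})=\infty$.

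We now use the Denjoy–Carleman theorem [12, Theorem 1.3.8]:

> Let $M_n$ be increasing with $\sum1/M_n=\infty$, and let $|H^{(n)}|\le C^{n+1}M_n^n$ on an interval. If $H$ vanishes to infinite order at one point, then $H\equiv0$.

Let $x,y\in B$, and let $V$ be orthogonal to all $\partial^\alpha\Phi_L(x)$. The theorem applies to $H(t)=\langle V,\Phi_L(x+t(y-x))\rangle$ with $M_n=n\nu_{Jn}$, and gives $H(1)=0$. Thus $\Phi_L(y)$ lies in the closed span of the vectors $\partial^\alpha\Phi_L(x)$, which is Definition 2. ∎

### C.4. Proof of Corollary 1

By (7), $E_K^2(K/2)^n\le D_n^2$ for $n\le K/2$. Hence, if $D_n\le(Cn)^{n/(2\beta)}$ for some $\beta\le1$, the choice $n=\lfloor(cK)^\beta\rfloor$ gives $b_K\ge cK^\beta$.

The activations in the second list are entire, with $|\sigma(t+iy)|\le C(1+|t|)e^{Cy^2}$. Cauchy's estimate with radius $\sqrt n$ gives the bound on $D_n$ with $\beta=1$. So Theorem 3 applies with $\mu_K=1$.

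Those in the first list are holomorphic, with at most linear growth, on $|\operatorname{Im}z|\le1/2$. Cauchy's estimate gives the bound with $\beta=1/2$, so $b_K\ge c\sqrt K$.

For the reverse inequality, note that for each of them $\sigma^{(i)}$, with $i=0$ or $i=1$, is meromorphic on $\mathbb C$ and has a pole $z_0$. Fix an open disc $\Omega$ containing $z_0$ and $[-1,1]$. Let $Q$ be the monic polynomial whose zeros are the poles in $\overline\Omega$, with multiplicity. The function $F=Q\,(\sigma^{(i)}-P_K^{(i)})$ is holomorphic near $\overline\Omega$, and $F(z_0)$ is nonzero and independent of $K$. By (8), $|F|\le e^{C\sqrt K}$ on $\Omega$ and $|F|\le Ce^{-b_K/2}$ on $[-1,1]$.

Let $\vartheta>0$ be the harmonic measure of $[-1,1]$ in $\Omega\setminus[-1,1]$, seen from $z_0$. The two-constants theorem gives $|F(z_0)|\le Ce^{-\vartheta b_K/2+C\sqrt K}$. So $b_K\le C\sqrt K$, and Theorem 2 applies with $p=2$. ∎

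### C.5. Proof of Theorem 4

The activation is nonconstant and $2\pi$-periodic, and all its derivatives are bounded. So Assumption 1 holds.

*Depth two.* Let $n=\lambda_j^3$. For $l>j$ we have $n\le\lambda_l^{3/8}$, so $\sum_{l>j}e^{-\sqrt{\lambda_l}}\lambda_l^{n+1}\le C$. Hence $\|\sigma^{(i)}\|_\infty\le C\lambda_j^i$ for $i\le n+1$. Since $f_1$ is affine, (2) gives
$$\frac{\|\partial_{\mathbf e}^n\Phi_2(x)\|}{n!}\le\frac{(C\sqrt n\,\lambda_j)^n}{n!}\le(C\lambda_j^{-1/2})^n\qquad(x\in B).$$
Thus, for all $x,y\in B$, the Taylor polynomials of $\Phi_2$ at $x$ of degree $\lambda_j^3-1$, evaluated at $y$, converge to $\Phi_2(y)$ as $j\to\infty$. So $\Theta^{(2)}$ is jet-determined.

*Depth at least three.* In law, $f_\ell=\tilde f_\ell+\gamma Z$ with $Z\sim\mathcal N(0,1)$ independent of $\tilde f_\ell$. The density of $\gamma Z$ is bounded below on $[0,2\pi]$. Parseval's identity in this variable gives
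$$\mathbb E\Big|\sum_iw_i\sigma(f_\ell(x_i))\Big|^2\ge\sum_jp_j\,\mathbb E\Big|\sum_iw_ie^{\mathrm i\lambda_j\tilde f_\ell(x_i)}\Big|^2,\qquad p_j=ce^{-2\sqrt{\lambda_j}}.$$
In other words,
$$\Sigma^{(\ell+1)}(x,y)\succeq\sum_jp_j\exp\Big(-\tfrac12\lambda_j^2\,\mathbb E\big(f_\ell(x)-f_\ell(y)\big)^2\Big).$$
For $\ell=1$ this says $\Sigma^{(2)}\succeq k:=\sum_jp_je^{-\lambda_j^2|x-y|^2/2}$. For $\ell=2$, keep only the term with $\lambda_0=2$. With the positive real analytic function $\beta(x)=e^{-2\Sigma^{(2)}(x,x)}$, the Schur product theorem yields
$$\Sigma^{(3)}\succeq p_0\,\beta(x)\beta(y)\,e^{4\Sigma^{(2)}}\succeq p_0\,\beta(x)\beta(y)\,e^{k}.\tag{16}$$

Expand $e^k$ and keep only the powers of single summands of $k$. This gives $\|\Lambda\|_{e^k}^2\ge\int|\widehat\Lambda|^2\varpi\,d\xi$, where
$$\varpi(\xi)=\sum_{j\ge0}\sum_{n\ge1}\frac{p_j^n}{n!}\,(2\pi n\lambda_j^2)^{-d/2}\,e^{-|\xi|^2/(2n\lambda_j^2)}.$$
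For $\lambda_j\le|\xi|<\lambda_j^8=\lambda_{j+1}$, use the term with $n=\lceil|\xi|/\lambda_j\rceil$. Since $\log n\le C\log\lambda_j$,
$$-\log\varpi(\xi)\le Cn\sqrt{\lambda_j}\le C|\xi|\lambda_j^{-1/2}\le C|\xi|^{15/16}.$$
For $|\xi|\le2$ we have $\varpi\ge c$. By Proposition 2, $e^k$ has Property (UL) with weight $C(1+r)^{15/16}$. By (16) and Lemma 4, so does $\Sigma^{(3)}$. Propositions 4 and 5 give $\kappa_L(\delta)>0$ for all $L\ge3$. ∎
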